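# The number of peaks of the one-dimensional phylogenetic likelihood function

Claude

*Autonomous unpublished manuscript*

## Abstract

A phylogenetic likelihood, viewed as a function of one branch length, can have many local maxima, or peaks. Dinh and Matsen showed this for the Kimura 2-parameter model with transition/transversion rate ratio $\kappa=3$, using trees whose size grows linearly with the number of peaks. We determine how small the trees can be in the same model. When the topology, the other branch lengths and the alignment are unrestricted, the largest number of peaks on an edge of an $N$-taxon tree is $\Theta(4^N)$. Thus $\log_4k+O(1)$ taxa are necessary and sufficient for $k$ peaks.

We also prove that the worst-case error in the density theorem of Dinh and Matsen is $\Theta(4^{-N})$ for Lipschitz targets, and that every edge of every large binary topology admits exponentially many peaks. In contrast, placing $k$ peaks at exactly prescribed generic positions requires more than $k$ edges. The proofs combine a construction that uses all four states of all but boundedly many leaves with a positive quadrature theorem for complex nodes.

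## 1. Introduction

Maximum likelihood programs for phylogenetics commonly update one branch length at a time. The difficulty of such an update depends on the shape of the resulting one-dimensional likelihood function. For the Felsenstein 1981 model, Fukami and Tateno [8] proved that this function has at most one stationary point unless it is constant. The full likelihood surface may nevertheless have several maxima, even for simple models [2, 10].

Dinh and Matsen [6] discovered that the Kimura 2-parameter model [9] with $\kappa=3$ behaves very differently. Up to rescaling and translation, any polynomial of degree $n$ in $e^{-t/2}$ is a one-dimensional likelihood on a tree with at most $64n+1$ edges. They deduced that peaks can be put at any finite set of positions, and that rescaled and translated likelihoods approximate every non-negative continuous function with a finite limit.

Later work has developed surrogates for one-dimensional likelihoods [4] and concavity results for the binary model near the true parameter [3]. However, we know of no improvement on the linear size of the trees in [6]. That bound leaves open whether a complicated likelihood function needs a large tree.

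In this work, we show that it does not. Under the same model, and with alignments of unrestricted length, the maximum number of peaks on $N$ taxa is $\Theta(4^N)$. This is a constant fraction of the number of all site patterns. More strongly, on one edge of a suitable binary topology, the log-likelihood can approximate any polynomial of degree up to $c4^N$, up to an additive constant. We deduce the optimal rate in the density theorem of [6] for Lipschitz targets. For an arbitrary edge of an arbitrary large binary topology, we obtain the weaker degree $c2^{N/8}$.

We also show that the linear bounds of [6] have the right order for two exact problems. Prescribing $k$ generic peak positions exactly takes more than $k$ edges. Prescribing a generic frequency pattern with $S$ sites takes at least $3S$ edges, and we reduce the upper bound for this problem from $64S$ to $6S$.

We take two ideas from [6]: representing each site by a quadratic polynomial, and gluing subtrees to control the likelihood vector at a node. The new step is to let the multiplicities of the site patterns carry the shape. This turns the problem into one of positive quadrature. Our trees supply roughly equally spaced nodes, and it is classical that positive rules on $n$ equally spaced nodes reach only degree of order $\sqrt n$ [11]. We remove this loss by adding complex nodes near the two endpoints, of a form that a tree can also produce. The analysis adapts the extremal-point and normal-family arguments of sampling theory, which go back to Beurling [1].

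## 2. Background and Definitions

### 2.1 The Kimura 2-parameter model

Throughout, $\kappa=3$ and time is normalized as in [6]. An edge of length $t$ has *parameter* $x=e^{-t/2}$. Order the states as $A,G,C,T$ and use the usual Fourier basis
$$
1,\qquad \chi_1=(1,1,-1,-1),\qquad \chi_2=(1,-1,1,-1),\qquad \chi_3=\chi_1\chi_2 ,
$$
where vectors are multiplied entrywise. The stationary distribution is uniform, and the transition probabilities satisfy
$$
4P_{ij}(x)=1+x\,\chi_1(i)\chi_1(j)+x^2\big(\chi_2(i)\chi_2(j)+\chi_3(i)\chi_3(j)\big).
$$

The *likelihood vector* of a rooted tree with labeled leaves lists the probabilities of the labeling given each root state. Its logarithm is, up to a constant, a frequency pattern in the sense of [6]. Write such a vector as $f=f_0+f_1\chi_1+f_2\chi_2+f_3\chi_3$. The pruning recursion [7] has two rules:

- Gluing trees at their roots multiplies their vectors.
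- Passing along an edge with parameter $x$ replaces $(f_0,f_1,f_2,f_3)$ by $(f_0,xf_1,x^2f_2,x^2f_3)$.

A state $j$ corresponds to an arbitrary pair of signs $(\sigma,\tau)=(\chi_1(j),\chi_2(j))$. A leaf in this state, on an edge with parameter $x$, contributes a vector proportional to
$$
\exp\big(\sigma a(x)\chi_1+\tau b(x)\chi_2+\sigma\tau b(x)\chi_3\big), \tag{2.1}
$$
where
$$
a(x)=\frac14\log\frac{(1+x+2x^2)(1+2x)}{1-x},\qquad b(x)=\frac14\log\frac{1+x+2x^2}{1+x-2x^2}.
$$
Both functions map $[0,1)$ onto $[0,\infty)$. Near zero, $a(x)=x+O(x^3)$ and $b(x)=x^2+O(x^3)$.

### 2.2 One-dimensional likelihood functions

Fix an edge $e_0$ of a tree with $N\ge2$ taxa, and fix all other branch lengths. Suppose a site pattern $\psi$ gives vectors $f$ and $g$ at the two ends of $e_0$. Its probability is then
$$
f_0g_0+f_1g_1\,x+(f_2g_2+f_3g_3)\,x^2, \tag{2.2}
$$
where $x$ is the parameter of $e_0$. Dividing by the constant term gives the *characteristic polynomial*
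$$
\lambda_\psi(x)=1+u_\psi x+v_\psi x^2 .
$$
If an alignment contains $n_\psi$ copies of each $\psi$, its one-dimensional likelihood $L(t)$ satisfies
$$
\log\frac{L(t)}{L(\infty)}=\ell(x):=\sum_\psi n_\psi\log\lambda_\psi(x).
$$

A *peak* is a strict local maximum of $L$ in $(0,\infty)$. We write $M(N)$ for the largest number of peaks over all $N$-taxon trees, edges, branch lengths and alignments.

### 2.3 Conventions

Branch lengths in our results are positive and finite. Within a construction we also allow lengths $0$ and $\infty$, provided that $f_0g_0>0$ for the patterns used. Perturbing these lengths changes $(u_\psi,v_\psi)$ arbitrarily little. In particular, we may resolve multifurcations and add unused leaves.

A set is an *$\eta$-net* of an interval if every point of the interval is within $\eta$ of the set. The net need not lie inside the interval. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

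## 3. Limits imposed by the size of the tree

We begin with the upper bound that the rest of the paper will match.

**Theorem 3.1.** *We have $M(N)\le B_N:=(4^N+2^{N+1})/8$.*

*Proof.* The eight permutations of the states that preserve the partition $\{A,G\},\{C,T\}$ leave pattern probabilities unchanged. The identity fixes $4^N$ patterns, each of the two transpositions fixes $2^N$, and the other permutations fix none. By Burnside's lemma there are at most $B_N$ distinct characteristic polynomials.

Hence $\ell'$ is a rational function whose numerator has degree at most $2B_N-1$. If $\ell$ is constant, it has no peaks. Otherwise it has at most $2B_N-1$ stationary points in $(0,1)$, and consecutive peaks are separated by a local minimum. ∎

Exact prescriptions are far more restrictive, because the alignment contributes no continuous parameters.

**Theorem 3.2.**

1. *For almost every $(t_1,\dots,t_k)\in(0,\infty)^k$, a tree whose one-dimensional likelihood has a peak at each $t_i$ has at least $k+1$ edges.*
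2. *For almost every list of $S$ positive vectors, a rooted tree that realizes each of them, up to a scalar, under some labeling has at least $3S$ edges.*

*Proof.* In part 1, the likelihood is a nonconstant polynomial in $x$ over the field generated over $\mathbb Q$ by the parameters of the other edges. Its stationary points are algebraic over this field. For almost every tuple, the numbers $e^{-t_i/2}$ are algebraically independent. The field then has transcendence degree at least $k$, so there are at least $k$ other edges.

In part 2, the lists modulo scalars form a manifold of dimension $3S$. For a fixed topology with fewer than $3S$ edges and fixed labelings, the realized lists form a smooth image of a space of smaller dimension, which is a null set. There are only countably many topologies and labelings. ∎

## 4. Complete sets of characteristic polynomials

In this section, we give a condition on a set of characteristic polynomials under which their multiplicities can produce any polynomial shape of a given degree. Define $J_j(u,v)$ by
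$$
\log(1+ux+vx^2)=\sum_{j\ge1}J_j(u,v)\,x^j .
$$

**Definition 4.1.** Let $\Lambda\subset\mathbb R^2$ be finite, and let $e_0$ be an edge of a fixed topology.

1. $\Lambda$ is *$k$-complete* if every vector in $\mathbb R^k$ is a non-negative combination of the vectors $(J_1(u,v),\dots,J_k(u,v))$ with $(u,v)\in\Lambda$.
2. $\Lambda$ is *attainable* on $e_0$ if, for every $\eta>0$, there are branch lengths and a number $\varepsilon\in(0,\eta)$ such that each point of $\Lambda$ is within $\eta$ of $(u_\psi/\varepsilon,\,v_\psi/\varepsilon^2)$ for some pattern $\psi$.
3. $e_0$ is *$k$-universal* if, for every real polynomial $F$ of degree at most $k$ with $F(0)=0$ and every $\eta>0$, there are branch lengths and an alignment with $|\ell-F|<\eta$ on $[0,1]$.

**Lemma 4.1.** *If a $k$-complete set is attainable on $e_0$, then $e_0$ is $k$-universal.*

*Proof.* Write $F=\sum_{j=1}^kF_jx^j$. Implied constants in this proof depend on $F$, $k$ and $\Lambda$.

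By completeness, the convex hull of the vectors in Definition 4.1(1) contains a ball about the origin. Take patterns $\psi_i$ whose rescaled points $(\tilde u_i,\tilde v_i)$ approximate $\Lambda$ as in Definition 4.1(2). For small $\eta$, the corresponding hull still contains a fixed ball. Hence there are $\nu_i\ge0$ with $\nu_i=O(1)$ and
$$
\sum_i\nu_iJ_j(\tilde u_i,\tilde v_i)=\varepsilon^{k-j}F_j\qquad(1\le j\le k).
$$
Since $\log\lambda_{\psi_i}(x)=\sum_jJ_j(\tilde u_i,\tilde v_i)(\varepsilon x)^j$, it follows that, uniformly on $[0,1]$,
$$
\sum_i\nu_i\varepsilon^{-k}\log\lambda_{\psi_i}(x)=F(x)+O(\varepsilon).
$$
Each $\log\lambda_{\psi_i}$ is $O(\varepsilon)$. We may therefore use the integer multiplicities $\lfloor\nu_i\varepsilon^{-k}\rfloor+1$ at the cost of a further $O(\varepsilon)$. ∎

To test completeness, factor $1+ux+vx^2=(1+wx)(1+w'x)$ over $\mathbb C$. We call $w,w'$ the *nodes* of $(u,v)$. Then $J_j=(-1)^{j-1}(w^j+w'^j)/j$.

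A finitely generated cone other than $\mathbb R^k$ lies in a closed half-space through the origin. So if $\Lambda$ is not $k$-complete, there is a nonzero real polynomial $p$ with
$$
\deg p\le k,\qquad p(0)=0,\qquad p(w)+p(w')\ge0\ \text{ for every }(u,v)\in\Lambda. \tag{4.1}
$$

The simplest complete sets have their nodes on the unit circle.

**Lemma 4.2.** *If a finite set $U\subset[-2,2]$ is an $\eta$-net of $[-2,2]$, then $U\times\{1\}$ is $k$-complete for all $k\le c\,\eta^{-1/2}$.*

*Proof.* The nodes $e^{\pm i\arccos(u/2)}$ cut the circle into arcs of length at most $C\sqrt\eta$. Suppose that $p$ satisfies (4.1). Then $T(\theta)=p(e^{i\theta})+p(e^{-i\theta})$ is a nonzero real trigonometric polynomial with mean zero, and it is non-negative at the ends of every arc.

On each arc, its negative part $T_-$ is therefore at most the integral of $|T'|$ over that arc. Bernstein's inequality in $L^1$ states that $\int|T'|\le k\int|T|$ for trigonometric polynomials of degree at most $k$ [5]. Thus
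$$
\tfrac12\int|T|=\int T_-\le C\sqrt\eta\,k\int|T|,
$$
which is impossible when $k\sqrt\eta$ is small. ∎

A net with about $4^N$ equally spaced points gives only degree $2^N$ in Lemma 4.2. The next theorem recovers the lost square root.

**Theorem 4.1.** *There are constants $\delta\in(0,1)$, $c_0>0$ and $K_0$, and a finite set $E\subset[0,\infty)$, with the following property. Let $K\ge K_0$. Let $U$ be a finite $(\delta/K)$-net of $[-2,2]$, and let $X$ be a finite $(\delta/\sqrt K)$-net of $[0,1]$. Then*
$$
\Lambda=(U\times\{1\})\ \cup\ \Big\{\Big(\pm(2+\xi+\eta),\ 1+\xi+\eta+2\xi\eta+\frac eK\Big):\ \xi,\eta\in X,\ e\in E\Big\} \tag{4.2}
$$
*is $k$-complete for all $k\le c_0K$.*

Both parts of (4.2) can be taken to have $O(K)$ points.

*Sketch of proof.* The full proof is in the Appendix. The nodes of $U\times\{1\}$ are too sparse only near $w=\pm1$. A polynomial that exploits these gaps must grow quickly outside the circle. After division by a suitable weight, its modulus is then largest in one of four sectors based at $\pm1$.

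The second part of (4.2) fills these sectors with clusters of nodes, one for each pair $(\xi,\eta)$ and each sector. As $e$ runs through $E$, the argument of the polynomial makes a full turn along a cluster near the maximum. Its real part is then negative at some node, contrary to (4.1). ∎

## 5. Attaining complete sets on small trees

We now attain (4.2) with $\log_4K+O(1)$ taxa. A bounded number of *control leaves* select the part of (4.2), the sign and the shift $e$. The remaining *digit leaves* select a point within that family.

### 5.1 Control leaves

The following lemma sharpens [6, Theorem 4.4], where the bound is $64S$. By Theorem 3.2, it is optimal within a factor of two.

**Lemma 5.1.** *Given $S$ positive vectors, there is a rooted star with at most $6S$ leaves and $S$ labelings whose likelihood vectors are proportional to the given ones.*

*Proof.* Consider two leaves with the same parameter, the first in state $(\sigma,\tau)$. Give the second the state $(\sigma,-\tau)$, $(-\sigma,\tau)$ or $(-\sigma,-\tau)$. By (2.1), the pair adds $2\sigma a\chi_1$, $2\tau b\chi_2$ or $2\sigma\tau b\chi_3$, respectively, to the logarithm of the vector. So for any $j$ and any real $y\neq0$, one pair can contribute $\pm y\chi_j$, with the sign chosen separately in each labeling.

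Let $D$ be the $S\times S$ matrix with entries $1$ on and above the diagonal and $-1$ below it. Subtracting consecutive rows shows that $D$ is invertible. For each $j\in\{1,2,3\}$, write the $\chi_j$-coefficients of the logarithms of the given vectors as $Dy$ with $y\in\mathbb R^S$. Use one pair for each nonzero entry of $y$, with signs given by $D$. ∎

### 5.2 Digit leaves

Consider a star with parameters $x_0,\dots,x_{m-1}$ and likelihood vector $f$. By (2.1),
$$
H:=\frac12\log\frac{f(A)}{f(T)}=\sum_i\big(\sigma_ia(x_i)+\tau_ib(x_i)\big). \tag{5.1}
$$
Let $\mathcal H$ be the set of values of $H$ over all $4^m$ labelings. The next lemma, proved in the Appendix, shows that these values can be spread as evenly as their number allows, up to a constant.

**Lemma 5.2.** *There is a constant $C_1\ge4$ with the following property. Let $m$ be a sufficiently large even integer and put $r=2^{-m}$. Then the parameters can be chosen so that $\mathcal H\subset[-C_1r,C_1r]$ and $\mathcal H$ is a $C_1r^3$-net of $[-4r,4r]$.*

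### 5.3 Joining two stars

**Lemma 5.3.** *Let $\mathcal H$ come from a star with $m$ leaves, and let $S$ real tuples $(h,A_0,A_1,D_0,D_1,D_2)$ be given. For each tuple and all $H_1,H_2\in\mathcal H$, form the point*
$$
\big(A_0+A_1\Sigma,\ \ D_0+D_1\Sigma+D_2\Pi\big),
$$
*where $\Sigma=R_1+R_2$, $\Pi=R_1R_2$, $R_1=\tanh H_1$ and $R_2=\tanh(H_2+h)$. For every $N\ge2m+24S$, the set of all these points is attainable on an internal edge of some binary topology with $N$ taxa.*

*Proof.* Take four nodes $\rho_1,\dots,\rho_4$. Join $\rho_1$ and $\rho_2$ to $\rho_3$ by edges with a small parameter $y$, and let $e_0$ join $\rho_3$ to $\rho_4$. Glue a copy of the given star at each of $\rho_1$ and $\rho_2$. Attach $6S$ control leaves to each of the four nodes.

By Lemma 5.1, we may prescribe a positive *control vector* at each node for each tuple. By continuity, we may also use limits of positive vectors. The topology does not depend on the values in the tuples, so by approximation we may assume $A_1D_2\ne0$.

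Fix one tuple. Below, implied constants may depend on the tuples, and $y\to0$.

*Step 1.* Use the controls $(1,0,0,1)$ at $\rho_1$ and $(e^h,0,0,e^{-h})$ at $\rho_2$. The vector at $\rho_i$ is then proportional to $(1+R_i,0,0,1-R_i)$, and hence to $1+\chi_3+R_i(\chi_1+\chi_2)$. It arrives at $\rho_3$ as
$$
1+y^2\chi_3+R_i(y\chi_1+y^2\chi_2)=(1+y^2\chi_3)\big(1+R_i(\alpha\chi_1+\beta\chi_2)\big),
$$
where
$$
\alpha=\frac{y-y^4}{1-y^4}\sim y,\qquad \beta=\frac{y^2-y^3}{1-y^4}\sim y^2 .
$$

*Step 2.* Put $s_1=A_0/A_1$, $s_2=2D_1/D_2-s_1$ and $s_3=2D_0/D_2$. At $\rho_3$, use the control
$$
(1+y^2\chi_3)^{-2}\,(1+\alpha s_1\chi_1+\beta s_2\chi_2+\alpha\beta s_3\chi_3),
$$
which is positive for small $y$. The vector at $\rho_3$ is proportional to
$$
f=\big(1+\Sigma(\alpha\chi_1+\beta\chi_2)+\Pi(\alpha^2+\beta^2+2\alpha\beta\chi_3)\big)\,(1+\alpha s_1\chi_1+\beta s_2\chi_2+\alpha\beta s_3\chi_3).
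$$
Expanding gives
$$
f_0=1+O(y^2),\qquad f_1=\alpha\big(s_1+\Sigma+O(y^2)\big),
$$
$$
f_3=\alpha\beta\big(s_3+(s_1+s_2)\Sigma+2\Pi+O(y^2)\big).
$$

*Step 3.* Put $\varepsilon=y^2$. At $\rho_4$, use the control
$$
g=1+\frac{\varepsilon A_1}{\alpha}\chi_1+\frac{\varepsilon^2D_2}{2\alpha\beta}\chi_3 .
$$
This vector is $1+O(y)$, so it is positive. By (2.2),
$$
u_\psi/\varepsilon=A_0+A_1\Sigma+O(y^2),\qquad v_\psi/\varepsilon^2=D_0+D_1\Sigma+D_2\Pi+O(y^2).
$$
The same $y$ serves all tuples. Finally, add unused leaves and resolve the multifurcations as in Section 2.3. ∎

## 6. Complexity of the Kimura 2-parameter model on $N$ taxa

### 6.1 Universality in exponential degree

We can now prove the main result.

**Theorem 6.1.** *Under the Kimura 2-parameter model with $\kappa=3$, there is a constant $c>0$ such that the following hold for all sufficiently large $N$.*

1. *Some binary topology with $N$ taxa has an internal edge that is $\lfloor c4^N\rfloor$-universal.*
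2. *Every edge of every binary topology with $N$ taxa is $\lfloor c2^{N/8}\rfloor$-universal.*

*Proof.* For part 1, take $\delta$ and $E$ from Theorem 4.1 and put $S=2|E|+1$. Let $m$ be the largest even integer with $2m+24S\le N$. Take $\mathcal H$ and $r=2^{-m}$ from Lemma 5.2, and set
$$
K=\frac{\delta^2}{8C_1^2r^4}.
$$
Since $r^{-4}=4^{2m}$ and $N-2m$ is bounded, we have $K\ge c4^N$. We describe $S$ tuples for which Lemma 5.3 produces a set of the form (4.2).

The values $\tanh H$ with $H\in\mathcal H$ form a $C_1r^3$-net of $[0,r]$. Hence $X=\{r^{-1}\tanh H:H\in\mathcal H\}$ is a $(\delta/\sqrt K)$-net of $[0,1]$. For each sign and each $e\in E$, use the tuple with $h=0$ that gives
$$
\big(\pm(2+\Sigma/r),\ \ 1+e/K+\Sigma/r+2\Pi/r^2\big).
$$
These tuples produce the second part of (4.2).

For the last tuple, choose $h$ with $\operatorname{sech}^2h=C_1r^2$. For large $m$, the slope of $H\mapsto\tanh(H+h)$ on $[-C_1r,C_1r]$ is within a factor of two of $C_1r^2$. So the values $R_2-\tanh h$ form a $2C_1^2r^5$-net of $[-C_1r^3,C_1r^3]$.

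These values fill the gaps between the values of $R_1$, so the values $\Sigma-\tanh h$ form a $2C_1^2r^5$-net of $[0,r]$. Use the tuple that gives
$$
\big(4(\Sigma-\tanh h)/r-2,\ \ 1\big).
$$
Its first coordinates form an $8C_1^2r^4$-net of $[-2,2]$, and $8C_1^2r^4\le\delta/K$. Part 1 now follows from Lemma 5.3, Theorem 4.1 and Lemma 4.1.

For part 2, one side of the chosen edge has $N_1\ge N/2$ leaves. Contract that side to a star. On the other side, give every edge length zero and every leaf the state $A$. The vector there is proportional to $1+\chi_1+\chi_2+\chi_3$.

Put $n=\lfloor N_1/2\rfloor-1$. As in Lemma 5.1, $n+1$ pairs of leaves in the star produce, up to scalars, all the vectors
$$
\exp(\varepsilon u\chi_1+\varepsilon^2\chi_2),\qquad u\in U:=\Big\{\sum_{i=0}^{n-1}\pm2^{-i}\Big\}.
$$
By (2.2), $u_\psi=\tanh(\varepsilon u)$ and $v_\psi=(1+u_\psi)\tanh(\varepsilon^2)$. Letting $\varepsilon\to0$ shows that $U\times\{1\}$ is attainable. The set $U\subset[-2,2]$ is a $2^{1-n}$-net of $[-2,2]$, and $n\ge N/4-2$. Lemmas 4.2 and 4.1 complete the proof. ∎

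### 6.2 The number of peaks

**Corollary 6.1.** *For $\kappa=3$ and all sufficiently large $N$,*
$$
c\,4^N\le M(N)\le\frac{4^N+2^{N+1}}8 .
$$
*Moreover, for any $k\le c4^N$ distinct positive numbers $t_1,\dots,t_k$, some one-dimensional likelihood on a binary $N$-taxon tree has a peak within any prescribed distance of each $t_i$.*

*Proof.* Put $x_i=e^{-t_i/2}$ and $F(x)=\prod_ix_i^2-\prod_i(x-x_i)^2$. Choose small disjoint closed intervals centered at the $x_i$. On each of them, $F$ is larger at the center than at both ends.

After halving $c$, Theorem 6.1 gives an $\ell$ with the same property. This $\ell$ is analytic and nonconstant, so it has a strict local maximum inside each interval. The upper bound is Theorem 3.1. ∎

The same proof gives $c2^{N/8}$ peaks on every edge of every large binary topology. Repeating the alignment makes the valleys of the log-likelihood as deep as we wish.

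### 6.3 The rate in the density theorem

Let $\mathcal G$ be the set of $1$-Lipschitz functions $g:[0,1]\to[0,1]$. Define
$$
\Delta_N=\sup_{g\in\mathcal G}\ \inf\ \sup_{t\ge0}\big|c_2L(c_3t)-c_1-g(e^{-t/2})\big| ,
$$
where the infimum runs over $c_1,c_2,c_3>0$ and all one-dimensional likelihoods $L$ on $N$ taxa. This is the worst-case error over $\mathcal G$ in the density theorem [6, Corollary 6.4].

**Corollary 6.2.** *For $\kappa=3$, we have $\Delta_N=\Theta(4^{-N})$.*

*Proof.* Jackson's theorem states that a $1$-Lipschitz function on $[0,1]$ is uniformly within $C/k$ of a polynomial $F$ of degree at most $k$ [5]. Apply it to $\log(1+g)$ with $k=\lfloor c4^N\rfloor$. By Theorem 6.1, choose $\ell$ within $1/k$ of $F-F(0)$. The choices $c_1=c_3=1$ and $c_2=e^{F(0)}/L(\infty)$ give error $O(1/k)$.

For the lower bound, put $n=B_N+1$ and let $g(x)$ be the distance from $x$ to $\frac1n\mathbb Z$. This function has $n$ teeth of height $1/(2n)$. An approximation with error below $1/(4n)$ would have a peak in each tooth, contrary to Theorem 3.1. ∎

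## 7. Conclusions and discussion

For the Kimura 2-parameter model with $\kappa=3$, our results separate two inverse problems that were both solved in [6] with trees of linear size.

1. Exact prescription of generic peak positions or frequency patterns does require linear size.
2. Producing $k$ peaks, or approximating every polynomial shape of degree $k$ to arbitrary accuracy, requires only $\log_4k+O(1)$ taxa, and this is optimal.

These are worst-case statements. The construction uses very short and very long branches, together with very long alignments that are not sampled from the model. It does not indicate how often multimodality occurs in practice. We have also not computed the constant in the lower bound.

Several questions remain. We do not know whether every edge of every binary topology admits $\Theta(4^N)$ peaks, or how the count changes when the other branch lengths are confined to a fixed compact range. Our proofs also use $\kappa=3$ in an essential way, since this value makes the characteristic polynomials quadratic.

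## Appendix

### Proof of Theorem 4.1

Suppose that $p$ satisfies (4.1) for the set (4.2), with $k\le c_0K$. We choose the constants along the way and reach a contradiction. No constant $c$ or $C$ below depends on $p$, $K$ or $\delta$. We write $A\asymp B$ for $cB\le A\le CB$.

**Step 1: reduction to an interval.** Put
$$
z(w)=\frac K2\Big(w+\frac1w\Big),\qquad I=[-K,K].
$$
Define a nonzero real polynomial $q$ of degree at most $k$ by
$$
q(z(w))=p(w)+p(1/w).
$$
Let $\mu$ be the distribution of $K\cos\theta$ for uniform $\theta$. Its density on $I$ is $1/(\pi\sqrt{K^2-s^2})$. Since $p(0)=0$, we have $\int q\,d\mu=0$. Scale $p$ by a positive number so that
$$
\int|q|\,d\mu=1,\qquad\text{and hence}\qquad\int q_-\,d\mu=\tfrac12 . \tag{A.1}
$$
By (4.1), $q$ is non-negative at the points $Ku/2$ with $u\in U$. These form a $(\delta/2)$-net of $I$.

**Step 2: a weight.** Fix a smooth probability density $\varrho$ supported in $[1/2,2]$ with mean $1$. For $x,y\ge0$, put
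$$
\Phi(x,y)=\int\max(x,ty)\,\varrho(t)\,dt .
$$
This function is homogeneous of degree one and smooth in the open quadrant, with both partial derivatives in $[0,1]$. It satisfies $\Phi\ge\max(x,y)$, with equality if $x\ge2y$ or $y\ge2x$. By Euler's identity, $1/\sqrt2\le|\nabla\Phi|\le\sqrt2$.

Define
$$
\varphi(z)=\Phi\big((|\operatorname{Re}z|-K)_+,\ |\operatorname{Im}z|\big).
$$
Then $\varphi$ is $\sqrt2$-Lipschitz, vanishes on $I$, and satisfies $\varphi(z)\ge\operatorname{dist}(z,I)/\sqrt2$. It is locally affine outside $I\cup W$, where $W$ is the union of four closed sectors:
$$
W=\big\{z:\ \tfrac12(|\operatorname{Re}z|-K)\le|\operatorname{Im}z|\le2(|\operatorname{Re}z|-K)\big\}.
$$

For $s\in I$, let
$$
\mathcal M(s)=\max_{z\in\mathbb C}\frac{|q(z)|\,e^{-\varphi(z)}}{\max(1,|z-s|)^2}. \tag{A.2}
$$
The maximum exists because the quotient tends to zero at infinity. In Steps 3–6 we prove that
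$$
\mathcal M(s)\le C\int_I\frac{|q(y)|\,dy}{(1+|y-s|)^2}+\frac{C\sqrt K}{(1+K-|s|)^2}. \tag{A.3}
$$

**Step 3: locating the maximum.** On the open set where $\operatorname{dist}(z,I)>1$ and $z\notin W$, the logarithm of the quotient in (A.2) is subharmonic. By the maximum principle, we can choose a maximizer $z_0$ outside this set. Put $d=\operatorname{dist}(z_0,I)$. Then $d\le1$ or $z_0\in W$.

Write $z_0=z(w_0)$ with $|w_0|\ge1$, so that $|w_0|\le3+2d/K$. The maximum principle for $q(z(w))/w^k$ on $|w|\ge1$ gives
$$
\mathcal M(s)e^{\varphi(z_0)}\le|q(z_0)|\le|w_0|^k\max_I|q|\le|w_0|^k(2K)^2\mathcal M(s).
$$
Therefore
$$
d/\sqrt2\le2\log(2K)+c_0(2K+d).
$$
Let $\varepsilon_0>0$ be an absolute constant, small enough for the estimates at the start of Step 5. By taking $c_0$ small and $K_0$ large, we ensure that $d\le\varepsilon_0K$.

We now distinguish $d\le d_0$ from $d>d_0$, where $d_0\ge25$ is an absolute constant fixed in Steps 5 and 6.

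**Step 4: the case $d\le d_0$.** Let $y_0$ be the point of $I$ nearest to $z_0$. Let $I_0\subset I$ be a unit interval with endpoint $y_0$. By (A.2), $|q|\le C|q(z_0)|$ on the disc $|z-y_0|\le2d_0$. It follows that
$$
\int_{I_0}|q(y)|\,dy\ge c\,|q(z_0)| .
$$
Indeed, if no such $c$ existed, Montel's theorem would give a limit of functions $q(y_0+\cdot)/q(z_0)$ that is holomorphic on $|z|<2d_0$. This limit would vanish on an interval and equal $1$ at some point, which is impossible.

For $y\in I_0$, we have $1+|y-s|\le C\max(1,|z_0-s|)$. So $\mathcal M(s)$ is bounded by the first term of (A.3).

**Step 5: a cluster of nodes when $d>d_0$.** In this case $z_0\in W$, and we use only the second part of (4.2). Its nodes are invariant under conjugation and negation. Conjugating $z_0$, and replacing $(p(w),s)$ by $(p(-w),-s)$ if necessary, we may assume that $z_0-K$ lies in the first quadrant. Then $|z_0-K|=d$ and $\arg(z_0-K)\in[26^\circ,64^\circ]$.

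Write $w=1+\omega$, so that
$$
z(w)-K=\frac{K\omega^2}{2w},\qquad z'(w)=K\omega\,\frac{w+1}{2w^2}. \tag{A.4}
$$
Let $\omega_0=w_0-1=a_0+ib_0$. Since $|w_0|>1$ and $\varepsilon_0$ is small,
$$
|\omega_0|\asymp\sqrt{d/K},\qquad|\omega_0|\le\tfrac12,\qquad\arg\omega_0\in[12^\circ,33^\circ].
$$
Let $\mathcal D$ be the disc $|\omega-\omega_0|\le|\omega_0|/100$. On $\mathcal D$, we have $\arg\omega\in[11^\circ,34^\circ]$. Also, the factor $(w+1)/(2w^2)$ has modulus in $[1/2,2]$ and argument in $[-5^\circ,5^\circ]$ there.

The numbers
$$
\xi_0,\eta_0=a_0\pm\sqrt{(a_0^2-b_0^2)/2}
$$
lie in $[0,2a_0]\subset[0,1]$. They satisfy $\xi_0+\eta_0=2a_0$ and $2\xi_0\eta_0=|\omega_0|^2$. Choose $\xi,\eta\in X$ within $\delta/\sqrt K$ of them. For $0\le e\le e_*$, where $e_*$ is a constant fixed below, set
$$
a=\frac{\xi+\eta}2,\qquad b_e=\sqrt{2\xi\eta-a^2+e/K},
$$
$$
\omega_e^*=a+ib_e,\qquad w_e^*=1+\omega_e^*,\qquad z_e^*=z(w_e^*).
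$$
The expression under the square root differs from $(\operatorname{Im}\omega_0)^2\asymp d/K$ by at most $C(\delta\sqrt d+e_*)/K$. So if $d_0$ is large in terms of $e_*$, that expression is positive, $\omega_e^*\in\mathcal D$, and
$$
|\omega_e^*-\omega_0|\le\frac{C(\delta\sqrt d+e_*)}{\sqrt{Kd}},\qquad|z_e^*-z_0|\le C(\delta\sqrt d+e_*). \tag{A.5}
$$
The second bound follows from the first and (A.4).

By construction,
$$
2\operatorname{Re}w_e^*=2+\xi+\eta,\qquad|w_e^*|^2=1+\xi+\eta+2\xi\eta+e/K .
$$
For $e\in E$, the point $w_e^*$ and its conjugate are thus the nodes of a point of $\Lambda$. By (4.1),
$$
\operatorname{Re}p(w_e^*)\ge0\qquad(e\in E). \tag{A.6}
$$

Put $\gamma=\varphi_x(z_0)-i\varphi_y(z_0)$. Then $|\gamma|\in[1/\sqrt2,\sqrt2]$ and $\arg\gamma\in[-90^\circ,0^\circ]$. By (A.4),
$$
\frac{dz_e^*}{de}=i\,\frac{\omega_e^*}{2\operatorname{Im}\omega_e^*}\cdot\frac{w_e^*+1}{2(w_e^*)^2}.
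$$
This derivative has modulus $\asymp1$ and argument in $[96^\circ,129^\circ]$. Its product with $\gamma$ has argument in $[6^\circ,129^\circ]$. Hence
$$
c'\le\frac d{de}\operatorname{Im}(\gamma z_e^*)\le C'
$$
for positive absolute constants $c',C'$ that do not depend on $e_*$.

We now fix $e_*=2\pi/c'$. Let $E$ be a finite grid in $[0,e_*]$ that contains both endpoints and has step at most $\pi/(3C')$. Along $E$, the phase $\operatorname{Im}(\gamma z_e^*)$ increases by at least $2\pi$, in steps of at most $\pi/3$. So there is an $e\in E$ such that
$$
\arg\big(q(z_0)\exp(\gamma(z_e^*-z_0))\big)\ \text{ is within }\pi/6\text{ of }\pi\pmod{2\pi}. \tag{A.7}
$$
We fix this $e$.

**Step 6: the estimate when $d>d_0$.** Consider the disc $|z-z_0|\le\sqrt d$. It lies in the open quadrant based at $K$, and by homogeneity the second derivatives of $\varphi$ are $O(1/d)$ on it. Thus, on this disc,
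$$
\varphi(z)=\varphi(z_0)+\operatorname{Re}\big(\gamma(z-z_0)\big)+O(1),\qquad\max(1,|z-s|)\le2|z_0-s| .
$$
Since $z_0$ is a maximizer in (A.2), the holomorphic function
$$
G(z)=\frac{q(z)}{q(z_0)}\exp\big(-\gamma(z-z_0)\big)
$$
satisfies $|G|\le C$ there. As $G(z_0)=1$, the Schwarz lemma gives
$$
|G(z)-1|\le C|z-z_0|/\sqrt d .
$$
By (A.5), we can fix $d_0$ so that, for all sufficiently small $\delta$, the point $z_e^*$ lies in the disc and $|G(z_e^*)-1|\le1/2$. In particular, $|\arg G(z_e^*)|\le\pi/6$. Together with (A.7), this gives
$$
-\operatorname{Re}q(z_e^*)\ge\tfrac12|q(z_e^*)|\ge\tfrac14|q(z_0)|\exp(-\sqrt{2d})\ge\tfrac14\mathcal M(s)\,|z_0-s|^2. \tag{A.8}
$$
The last inequality uses $\varphi(z_0)\ge d/\sqrt2\ge\sqrt{2d}$.

On the other hand, (A.6) gives $-\operatorname{Re}q(z_e^*)\le|\operatorname{Re}p(1/w_e^*)|$. By (A.1), the mean of $|\operatorname{Re}p|$ on the unit circle is $1/2$. Also $|w_e^*|-1\ge a\ge c/\sqrt K$. The Poisson formula therefore yields
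$$
|\operatorname{Re}p(1/w_e^*)|\le\frac12\cdot\frac{|w_e^*|+1}{|w_e^*|-1}\le C\sqrt K .
$$
Finally,
$$
1+K-|s|\le1+d+|z_0-s|\le3|z_0-s|.
$$
So (A.8) bounds $\mathcal M(s)$ by the second term of (A.3). This proves (A.3) in both cases.

**Step 7: integration.** By (A.2), $|q|\le C\mathcal M(s)$ on the disc $|z-s|\le1$. Cauchy's estimate gives $|q'|\le C\mathcal M(s)$ on $|z-s|\le1/2$. Since $q$ is non-negative at a real point within $\delta/2$ of $s$,
$$
q_-(s)\le C\delta\,\mathcal M(s)\qquad(s\in I). \tag{A.9}
$$

For $D\ge0$, splitting the integral at $t=(1+D)/2$ shows that
$$
\int_0^\infty\frac{dt}{\sqrt t\,(1+|t-D|)^2}\le\frac C{\sqrt{1+D}} .
$$
The density of $\mu$ is at most $K^{-1/2}\big((K-s)^{-1/2}+(K+s)^{-1/2}\big)$. Hence, for $y\in I$,
$$
\int_I\frac{d\mu(s)}{(1+|y-s|)^2}\le\frac C{\sqrt{K(1+K-|y|)}} . \tag{A.10}
$$

The right side of (A.10) is at most a constant times the density of $\mu$ at $y$. By Fubini's theorem, the $\mu$-integral of the first term of (A.3) is therefore at most $C\int|q|\,d\mu=C$. Taking $y=\pm K$ in (A.10) shows that the $\mu$-integral of the second term is also at most $C$. Combining (A.1), (A.3) and (A.9), we obtain
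$$
\tfrac12=\int q_-\,d\mu\le C\delta .
$$
For sufficiently small $\delta$, this is a contradiction. ∎

### Proof of Lemma 5.2

Put $n=2^{m/2}\ge16$, so that $r=n^{-2}$. Set
$$
\zeta=36/n^3,\qquad x_i=\zeta\,2^{i/2}\quad(0\le i<m).
$$
Then $\sum_ix_i=O(\zeta n)=O(r)$, so $|H|=O(r)$. Also $\sum_ix_i^3=O(\zeta^3n^3)=O(\zeta^2)$. By (5.1) and the expansions of $a$ and $b$,
$$
H=\zeta\,(Y_1+\sqrt2\,Y_2)+\zeta^2Y_3+O(\zeta^2), \tag{A.11}
$$
where
$$
Y_1=\sum_{j<m/2}\sigma_{2j}2^j,\qquad Y_2=\sum_{j<m/2}\sigma_{2j+1}2^j,\qquad Y_3=\sum_{i<m}\tau_i2^i .
$$
These three integers can be chosen independently. Each of $Y_1,Y_2$ takes every odd value in $(-n,n)$, and $Y_3$ takes every odd value in $(-n^2,n^2)$.

We claim that the values $Y_1+\sqrt2\,Y_2$ form a $(36/n)$-net of $[-n/8,n/8]$. Successive denominators of the continued fraction convergents of $\sqrt2$ grow by a factor of at most three. So there is a reduced fraction $p/q$ with $n/12<q\le n/4$ and $|\sqrt2-p/q|<q^{-2}$. Modulo one, every real number is then within $3/(2q)$ of some $j\sqrt2$ with $0\le j<q$.

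Given $|t|\le n/8$, apply this to $(t-1-\sqrt2)/2$. We obtain an odd integer $Y_1$ and $Y_2=2j+1<n/2$ with
$$
|t-Y_1-\sqrt2\,Y_2|\le3/q\le36/n .
$$
Moreover, $|Y_1|\le n/8+n/\sqrt2+36/n<n$. This proves the claim.

The first term of (A.11) can therefore be brought within $36\zeta/n=\zeta^2n^2$ of any point of $[-\zeta n/8,\zeta n/8]$. A suitable choice of $Y_3$ reduces the total error to $O(\zeta^2)=O(r^3)$. Since $\zeta n/8=4.5\,r$, the lemma follows. ∎
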